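# Baum–Welch with Unknown Transitions: No Spurious Maxima in the Symmetric Gaussian HMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models are routinely fitted by the Baum–Welch algorithm, although their likelihood is not concave. Even for two symmetric states with Gaussian emissions, existing guarantees require well-separated means and a starting point near the truth. We remove both requirements for the unmodified algorithm, which learns the mean and the transition probability together. We first determine all stationary points of the population likelihood, for every nonzero true mean in $\mathbb R^d$ and every flip probability in $(0,1)$. Apart from the zero-mean models, which are not local maxima, the only ones are the true parameter and its mirror image. We then show that population Baum–Welch converges to the truth, up to sign, from every start that is not orthogonal to the true mean. Finally, on one trajectory of length $n\gtrsim d\log^4 n$, Baum–Welch converges geometrically to the exact maximum likelihood estimator from all but a vanishing fraction of starts. It reaches error $\mathcal O(\sqrt{d/n})$ in $\mathcal O(\log n)$ iterations. The main tool is a quadratic measure of the miscalibration of the forward filter, which we show must vanish at a stationary point.

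## 1 Introduction

In many sequential datasets, a latent state persists over time and governs a whole run of observations. Hidden Markov models (HMMs) are the standard description of such data. They are usually fitted by the Baum–Welch algorithm (Baum et al., 1970), an instance of Expectation-Maximization (EM) (Dempster et al., 1977). No iteration decreases the likelihood, but this does not prevent the algorithm from stopping at a poor local optimum. Yang et al. (2017) describe the question of when this happens as open for several decades.

For independent samples, the basic case is understood: EM converges globally on the symmetric mixture of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017). For the same mixture with Markov labels, we know only of local guarantees. There are two new difficulties. The posterior of each label depends on the entire sequence. Also, the strength of this dependence is itself being learned, so an error in the transition probability might compensate for an error in the mean.

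We show that such compensation never occurs. We study the *population* iteration first, and then transfer the result to the *empirical* iteration on a single trajectory.

### 1.1 Symmetric Gaussian HMM

Let $S_0$ be uniform on $\{\pm1\}$, let $\xi_i$ be i.i.d. signs with mean $\rho^*\in(-1,1)$, and let $Z_i\sim\mathcal N(0,I_d)$, all independent. We observe only the vectors $X_i$ in
$$
S_i=\xi_iS_{i-1},\qquad X_i=S_i\theta^*+Z_i,\qquad i=1,\dots,n. \tag{1}
$$
Both the mean $\theta^*\neq0$ and the flip probability $(1-\rho^*)/2$ are unknown. The signal-to-noise ratio is $s=\|\theta^*\|$.

**Remark 1.** The mean is identifiable only up to sign. Multiplying $X_i$ by $(-1)^i$ reverses the signs of both the true and the fitted correlation, so our proofs may assume $\rho^*\ge0$.

**Remark 2.** The positive constants $c,C$ may change from line to line. They depend on $s$, $\rho^*$ and the other parameters that a statement fixes, but never on $d$, $n$ or the failure probability $\delta$.

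We address the following question.

> *When the mean and the transition probability are both unknown, can the likelihood of model (1) trap Baum–Welch, or does the algorithm find the maximum likelihood estimator from an uninformed start?*

**Contribution.** We prove that the population likelihood has no spurious local maximum at any signal-to-noise ratio and any mixing rate (Theorem 3.1). We identify exactly the starting points from which population Baum–Welch succeeds (Theorem 3.2). We then show that empirical Baum–Welch computes the global maximum likelihood estimator (Theorem 4.1). The algorithm uses no projection, sample splitting or special initialization, and no prior bound on the mixing time.

**Related work.** Classical EM theory concerns convergence to stationary points (Wu, 1983). The maximum likelihood estimator (MLE) of an HMM is consistent and asymptotically normal (Leroux, 1992; Bickel et al., 1998), but these results do not say how to compute it.

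The closest work is Yang et al. (2017), which extends the population-to-sample framework of Balakrishnan et al. (2017) to HMMs. For model (1), they prove linear convergence to a small ball around the truth. They assume sufficient separation, a start near $\theta^*$, and a transition parameter constrained to a known interval. They do not assert convergence to the MLE.

For independent labels, Wu and Zhou (2021) analyze randomly initialized EM in finite samples, and Weinberger and Bresler (2022) treat unequal weights. With three components, spurious maxima already exist (Jin et al., 2016).

Spectral methods learn HMMs without maximizing the likelihood (Mossel and Roch, 2006; Hsu et al., 2012). For model (1), Zhang and Weinberger (2022) and Karagulyan and Ndaoud (2024) use them to study minimax rates as $s\to0$ and $\rho^*\to1$. Kaddouri and Ndaoud (2026) study recovery of the labels.

## 2 Preliminaries

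This section defines the two versions of the algorithm and compares our result with the independent case.

### 2.1 Maximum Likelihood and the Baum–Welch Algorithm

Write $w=(\theta,\rho)\in\Omega=\mathbb R^d\times(-1,1)$ and $w^*=(\theta^*,\rho^*)$. The *mirror image* of $w$ is $(-\theta,\rho)$. With $\mathbf e=\theta^*/s$, we decompose $\theta=\alpha\mathbf e+\theta_\perp$, where $\theta_\perp\perp\mathbf e$. For $\bar\rho<1$, let
$$\mathcal K(R,\bar\rho)=\{w:\|\theta\|\le R,\ |\rho|\le\bar\rho\}.$$

**Empirical Baum–Welch.** The prior on $\sigma\in\{\pm1\}^{n+1}$ is $\pi_\rho(\sigma)=2^{-n-1}\prod_{i=1}^n(1+\rho\sigma_{i-1}\sigma_i)$. Up to a term free of $w$, the normalized log-likelihood is
$$
\ell_n(w)=F_n(w)-\tfrac12\|\theta\|^2,\qquad F_n(w)=\frac1n\log\sum_\sigma\pi_\rho(\sigma)\exp\Big(\sum_{i=1}^n\sigma_i\theta^\top X_i\Big).
$$
Let $\langle\cdot\rangle_w$ denote the posterior mean under $w$. Baum–Welch is the iteration $w_{t+1}=M_n(w_t)$, where
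$$
M_n(w)=(M_n^\theta,M_n^\rho)=\Big(\frac1n\sum_{i=1}^n\langle\sigma_i\rangle_wX_i,\ \ \frac1n\sum_{i=1}^n\langle\sigma_{i-1}\sigma_i\rangle_w\Big). \tag{2}
$$
The forward–backward recursion evaluates (2) in $\mathcal O(nd)$ operations. The point $M_n(w)$ maximizes the $Q$-function
$$
Q_n(w'|w)=\theta'^\top M_n^\theta(w)-\tfrac12\|\theta'\|^2+\sum_\pm\frac{1\pm M_n^\rho(w)}2\log(1\pm\rho').
$$

**Population Baum–Welch.** Let $\ell=\lim_n\mathbb E\ell_n$ and $M=\lim_n\mathbb EM_n$. The population iteration is $w_{t+1}=M(w_t)$. To describe it, put
$$a=\theta^\top\theta^*,\qquad v=\|\theta\|^2,\qquad f(u)=\operatorname{artanh}(\rho\tanh u).$$
Let $h\sim\mathcal N(a,v)$, and let $\xi$ be a sign with mean $\rho^*$. Since $f$ is bounded and $|\rho|$-Lipschitz, the equation
$$L\overset d=\xi f(L+h),$$
with independent variables on the right, has a unique solution in law. It is bounded, and it is the limit of the recursion started at $0$. With an independent copy $L'$, define
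$$
W=L+h,\qquad\Lambda=L+L'+h,\qquad m=\tanh\Lambda,
$$
$$
p=\mathbb Em,\qquad q=\mathbb Em^2,\qquad\mu_j=\mathbb E\tanh^jW.
$$
The variables $L$, $W$ and $\Lambda$ are half the log-odds assigned to the true state by the predictor, the filter and the smoother.

**Proposition 2.1 (Population update).** *The limits $\ell$ and $M$ exist, and*
$$
M^\theta(w)=p\,\theta^*+(1-q)\theta,\qquad M^\rho(w)=\rho+(1-\rho^2)H, \tag{3}
$$
$$
H=\sum_{k\ge0}\rho^{2k}\big(\rho^*\mu_{2k+1}^2-\rho\,\mu_{2k+2}^2\big). \tag{4}
$$
*We have $\|M^\theta\|\le s+1$ and $1\pm M^\rho\ge c_*(1\pm\rho)$, where $c_*=(1-|\rho^*|)/2$. On each $\mathcal K(R,\bar\rho)$, the Jacobian $DM$ is bounded and Lipschitz, with constants free of $d$. Finally, with $G=\operatorname{diag}(I_d,(1-\rho^2)^{-1})$,*
$$
\nabla\ell(w)=G\,(M(w)-w),\qquad \ell(M(w))\ge\ell(w)+\tfrac12\|M(w)-w\|^2. \tag{5}
$$

*Proof.* See Appendix D.1. ∎

### 2.2 A benchmark: ignoring the dependence

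If $\rho$ is frozen at $0$, then $L=0$ and the mean update becomes $\theta\mapsto\mathbb E[X_1\tanh(\theta^\top X_1)]$. This is EM for the independent mixture. Along the ray through $\theta^*$ it is increasing and strictly concave, so it has only one positive fixed point. However, it neither estimates $\rho^*$ nor maximizes the likelihood of (1).

Once $\rho$ is learned, a fixed point solves two coupled equations that involve the implicitly defined law of $L$. The scalar argument is no longer available, but its conclusion survives.

**Theorem (Main, informal).** *Fix any $s>0$ and $|\rho^*|<1$, and let $n\gtrsim d\log^4n$. Start Baum–Welch from any fixed $\rho_0\in(-1,1)$ and a uniformly random $\theta_0$ in a ball of any fixed radius around the origin. With high probability it converges to the MLE, and its error after $\mathcal O(\log n)$ iterations is $\mathcal O(\sqrt{d/n})$.*

## 3 Analysis of Population and Empirical Baum–Welch Updates

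### 3.1 Population update

Our central result lists all stationary points.

**Theorem 3.1 (Stationary points).** *For every $\theta^*\ne0$ and $\rho^*\in(-1,1)$, the stationary points of $\ell$ in $\Omega$ are exactly $(\pm\theta^*,\rho^*)$ and the points $(0,\rho)$. At each $(0,\rho)$, the function $\ell$ has strictly positive curvature in the direction $\theta^*$.*

*Proof.* See Appendix A. ∎

This does not by itself give convergence, since the iterates could approach $\theta=0$ or $|\rho|=1$. The next theorem deals with both possibilities.

**Theorem 3.2 (Global convergence).** *Let $w_0\in\Omega$. If $\theta_0^\top\theta^*\neq0$, the population iterates converge geometrically to $(\operatorname{sign}(\theta_0^\top\theta^*)\,\theta^*,\rho^*)$. Otherwise $\theta_t\to0$. The points $(\pm\theta^*,\rho^*)$ are the only maximizers of $\ell$, and $\ell(w^*)>0$.*

*Proof.* See Appendix B. ∎

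### 3.2 Proof sketch

If $2V$ is a correctly calibrated log-odds of the true state, then $\mathbb E\tanh^{2k+1}V=\mathbb E\tanh^{2k+2}V$ for all $k$. These identities are familiar from spin glasses (Nishimori, 1981) and coding theory (Richardson and Urbanke, 2008). We measure their failure by the *calibration defect*
$$
N(V)=\sum_{k\ge0}\big(\mathbb E\tanh^{2k+1}V-\mathbb E\tanh^{2k+2}V\big)^2. \tag{6}
$$

The filter alternates a transition step $W\to L$ and an emission step $L\to W$. If $\partial_\rho\ell=0$, an algebraic identity shows that the transition step multiplies $N$ by at most $\rho^3\rho^*$.

The quadratic form $N$ is diagonal in moments, and it is also diagonal in a weighted Fourier basis. In that basis the Gaussian emission step is a multiplication. This lets us bound the change of $N$ across the emission step in terms of the smoother, which is the object constrained by $\nabla_\theta\ell=0$.

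After both steps, $N$ must return to its original value. We show that this is possible only if $\theta=\pm\theta^*$ and $N=0$, which then forces $\rho=\rho^*$.

### 3.3 Empirical update

To handle starts almost orthogonal to $\theta^*$, we need concentration of the Jacobian as well as of the update. This follows the approach to empirical landscapes of Mei et al. (2018). Let $X$ be the matrix with rows $X_i^\top$.

**Theorem 3.3 (Generalization gap).** *Fix $R$ and $\bar\rho<1$. Let $\omega,\delta\in(0,1/2)$ and $n\ge3$, and suppose $n\ge C\omega^{-2}(d\log n+\log(1/\delta))\log n$. With probability at least $1-\delta$, we have $\|X\|_{\rm op}\le(s+2)\sqrt n$ and*
$$
\sup_{w\in\mathcal K(R,\bar\rho)}\ \|M_n(w)-M(w)\|+\|DM_n(w)-DM(w)\|_{\rm op}\le\omega .
$$

*Proof.* See Appendix C. ∎

## 4 Main Results on Sample-based Baum–Welch

We now combine the three theorems.

**Theorem 4.1 (Main).** *Fix $R_0>0$ and $\rho_0\in(-1,1)$. Let $\delta\in(0,1/2)$ and $n\ge3$, and suppose $n\ge C(d\log n+\log(1/\delta))\log^3n$. With probability at least $1-\delta$, the following hold.*

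*(i) The likelihood has exactly two maximizers $(\pm\hat\theta,\hat\rho)$ over $\mathbb R^d\times[-1,1]$, and*
$$\|\hat\theta-\theta^*\|+|\hat\rho-\rho^*|\le C\sqrt{\frac{d+\log(1/\delta)}n}.$$

*(ii) There is a set $\mathcal B\subset\mathbb R^d$ that meets every line parallel to $\theta^*$ in a set of diameter at most $n^{-2}$, with the following property. For every $\theta_0\notin\mathcal B$ with $\|\theta_0\|\le R_0$, the iterates of (2) started at $(\theta_0,\rho_0)$ satisfy, for one choice of sign,*
$$\|w_t-(\pm\hat\theta,\hat\rho)\|\le n^Ce^{-ct}\qquad\text{for all }t\ge0 .$$

**Remark 3.** By Fubini's theorem, a uniform point of the ball of radius $R_0$ lies in $\mathcal B$ with probability at most $\sqrt d/(R_0n^2)$. Hence a random start attains the error in (i) after $\mathcal O(\log n)$ iterations, in total time $\mathcal O(nd\log n)$.

**Remark 4.** The order $\sqrt{d/n}$ cannot be improved even when the states are observed. Our constants come partly from compactness and are not explicit in $s$ and $\rho^*$. Thus Theorem 4.1 does not give sharp rates when $s\to0$ or $|\rho^*|\to1$ with $n$.

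### 4.1 Proof of Theorem 4.1

Assume $\rho^*\ge0$ and let $R=\max\{R_0,2s+4\}$. Lemma B.1 provides a barrier $\mathcal V$ with $\mathcal V(M(w))\ge\mathcal V(w)$. Choose $A$ such that $\mathcal V\ge-A$ at every permitted start. Then choose $\bar\rho\in(|\rho^*|,1)$ so that:

- the conditions $\|\theta\|\le R$ and $\mathcal V(w)\ge-A-1$ imply $1-|\rho|\ge2(1-\bar\rho)$;
- Lemma D.3 holds with tolerance $\ell(w^*)/2$.

Put $\mathcal K=\mathcal K(R,\bar\rho)$ and $\omega=c'/\log n$, where the small constant $c'$ is chosen last. We work on the events of Theorem 3.3 and Lemma D.3, each with failure probability $\delta/3$.

The function $\ell$ and the population dynamics depend only on $(\alpha,\|\theta_\perp\|,\rho)$. All compactness arguments take place in these three coordinates, so their constants are free of $d$.

**Step 1: the fixed point near the truth.** By Lemma D.2(d), there is a small closed ball $\mathcal U\subset\mathcal K$ around $w^*$, in the norm $\|G(\rho^*)^{1/2}\cdot\|$, on which $DM$ has norm at most $1-2c$. For small $\omega$, the map $M_n$ is a $(1-c)$-contraction of $\mathcal U$ into itself. Its fixed point $\hat w$ satisfies $\|\hat w-w^*\|\le C\|M_n(w^*)-w^*\|$.

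Let $\bar w=(\frac1n\sum_iS_iX_i,\frac1n\sum_i\xi_i)$ be the estimator that knows the states. Then $M_n(w^*)=\mathbb E[\bar w\mid X]$. The vector $\sqrt n(\bar w-w^*)$ has independent $1$-sub-Gaussian coordinates, so Jensen's inequality gives
$$\mathbb E\exp\big(n\|M_n(w^*)-w^*\|^2/4\big)\le2^{(d+1)/2}.$$
By Markov's inequality, $\hat w$ obeys the bound in (i) with probability at least $1-\delta/3$.

**Step 2: this point is the MLE.** Both $\ell_n$ and $\ell$ vanish at $\theta=0$, and $\nabla_\theta(\ell_n-\ell)=M_n^\theta-M^\theta$. Hence $|\ell_n-\ell|\le R\omega$ on $\mathcal K$.

Outside $\mathcal K$ we have $\ell_n\le\ell(w^*)/2$. For $\|\theta\|\le R$ this is Lemma D.3. For $\|\theta\|>R$ it follows from $F_n\le(s+2)\|\theta\|$.

By Theorem 3.2, $\ell\le\ell(w^*)-c$ on the part of $\mathcal K$ outside $\mathcal U$ and its mirror image. So for small $\omega$, every maximizer of $\ell_n$ lies in one of these two balls. It is a fixed point of $M_n$, and hence equals $\hat w$ or its mirror image. This proves (i).

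**Step 3: the iterates stay in $\mathcal K$.** Suppose $\|\theta_t\|\le R$ and $\mathcal V(w_t)\ge-A-1$. Then $w_t\in\mathcal K$ and $1-|M^\rho(w_t)|\ge2(1-\bar\rho)$. Since $\|w_{t+1}-M(w_t)\|\le\omega$, we also have $w_{t+1}\in\mathcal K$. As $\mathcal V$ is Lipschitz on $\mathcal K$, it follows that $\mathcal V(w_{t+1})\ge\mathcal V(w_t)-C\omega$. By induction, $w_t\in\mathcal K$ for all $t\le1/(C\omega)$.

**Step 4: few orbits remain near $\alpha=0$.** We compare two orbits, as in the saddle-point analysis of Jin et al. (2017). Write $z=(\theta_\perp,\rho)$. By (3) and Lemma D.2(a), the $\alpha$-component of $M$ is odd in $\alpha$ and the $z$-component is even. So at $\alpha=0$ the Jacobian is block diagonal, $DM=\operatorname{diag}(D_\alpha,D_z)$. On $\mathcal K$ these blocks satisfy $D_\alpha\ge1-q\ge c_0>0$ and $\|D_z\|\le C$. By Lemma D.2(c), there are $b_1,c_1>0$ such that
$$D_\alpha\ge1+3c_1,\qquad\|D_z\|\le1+c_1\qquad\text{when }\|\theta_\perp\|\le b_1 .$$

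Along an empirical orbit in $\mathcal K$, we have $\|\theta_{\perp,t+1}\|\le(1-q)\|\theta_{\perp,t}\|+\omega$, where $q\ge\min\{1/2,\|\theta_{\perp,t}\|^2/4\}$. Thus for small $\omega$ we have $\|\theta_{\perp,t}\|\le b_1$ from a constant time $T_1$ onward.

Consider two orbits that start on a line parallel to $\theta^*$ and remain in the convex slab $\{w\in\mathcal K:|\alpha|<\varepsilon\}$ through time $T$. Let $(\Delta\alpha_t,\Delta z_t)$ be their difference, and put $y_t=\|\Delta z_t\|/|\Delta\alpha_t|$, so that $y_0=0$. In the slab, $DM_n$ is within $\zeta=C(\varepsilon+\omega)$ of the block diagonal matrix above. Integrating along the segment between the orbits shows that, while $y_t\le1$,
$$|\Delta\alpha_{t+1}|\ge(c_0-2\zeta)|\Delta\alpha_t|,\qquad y_{t+1}\le\frac{Cy_t+2\zeta}{c_0-2\zeta}.$$

Take $\varepsilon$ and $\omega$ so small that $2\zeta\le\min\{c_0/2,c_1\}$ and this recursion keeps $y_t\le1$ through time $T_1$. For $t\ge T_1$, the same integration gives, inductively,
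$$|\Delta\alpha_{t+1}|\ge(1+2c_1)|\Delta\alpha_t|\ge\|\Delta z_{t+1}\|.$$
Consequently
$$2\varepsilon\ge(c_0/2)^{T_1}(1+2c_1)^{T-T_1}|\Delta\alpha_0|.$$
With $T=\lceil C\log n\rceil$ we get $|\Delta\alpha_0|\le n^{-2}$. Let $\mathcal B$ be the set of permitted starts whose orbits remain in the slab through time $T$.

**Step 5: all other orbits converge.** Let $\mathcal U'$ be the open ball concentric with $\mathcal U$ and of half its radius. It is invariant under $M$. By Theorem 3.2 and compactness, there is a constant $T_0$ such that $T_0$ population steps map $\{w\in\mathcal K:\alpha\ge\varepsilon\}$ into $\mathcal U'$.

By Lemma B.1, these population orbits stay in a fixed set $\mathcal K(R,\bar\rho')$, on which $M$ is Lipschitz. An empirical orbit in $\mathcal K$ therefore follows them for $T_0$ steps to within $C\omega$.

Now choose $c'$ so that $\omega$ meets all the smallness conditions above and $1/(C\omega)\ge T+T_0$ in Step 3. Every orbit started outside $\mathcal B$ then enters $\mathcal U$ or its mirror image by time $T+T_0$. From then on it contracts, by Step 1. This proves (ii). ∎

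## 5 Conclusion

In the symmetric Gaussian HMM, learning the transition probability together with the mean creates no spurious stationary point with nonzero mean. This holds however weak the signal and however slow the mixing. As a result, ordinary Baum–Welch computes the MLE from a random start, with a sample size nearly linear in the dimension. It remains open whether the same holds with asymmetric transitions or an unknown noise covariance. The sharp dependence of the constants on $s$ and $\rho^*$ is also open.

## References

- S. Balakrishnan, M. Wainwright, B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.*, 2017.
- L. Baum, T. Petrie, G. Soules, N. Weiss. A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.*, 1970.
- P. Bickel, Y. Ritov, T. Rydén. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.*, 1998.
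- C. Daskalakis, C. Tzamos, M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.
- A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.
- I. Kaddouri, M. Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.
- V. Karagulyan, M. Ndaoud. Adaptive mean estimation in the hidden Markov sub-Gaussian mixture model. arXiv:2406.12446, 2024.
- B. Leroux. Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.*, 1992.
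- S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.
- H. Nishimori. Internal energy, specific heat and correlation function of the bond-random Ising model. *Prog. Theor. Phys.*, 1981.
- T. Richardson, R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.
- N. Weinberger, G. Bresler. The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. *JMLR*, 2022.
- C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 1983.
- Y. Wu, H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.*, 2021.
- J. Xu, D. Hsu, A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.
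- F. Yang, S. Balakrishnan, M. Wainwright. Statistical and computational guarantees for the Baum–Welch algorithm. *JMLR*, 2017.
- Y. Zhang, N. Weinberger. Mean estimation in high-dimensional binary Markov Gaussian mixture models. *NeurIPS*, 2022.

## Appendix A. Proof of Theorem 3.1

By (5), the stationary points of $\ell$ are the fixed points of $M$. Lemma D.2 shows that the listed points are fixed, and part (c) of that lemma gives the curvature at $\theta=0$.

Let $w$ be any fixed point with $\theta\ne0$. Then $q>0$, $q\theta=p\theta^*$ and $H=0$. In particular $a\ne0$, and by symmetry we may assume $a>0$ and $\rho^*\ge0$. Set
$$r=a/v,\qquad\eta=a-v,\qquad\lambda=e^{v/2-a}.$$
Using $p^2\le q$, we have
$$
\theta=\theta^*/r,\qquad q=rp,\qquad p-q=-\eta q/a,\qquad0<p\le r,\qquad q\le r^2. \tag{7}
$$
If $\rho<0$, then (4) and $\mu_2>0$ would give $H>0$. Hence $\rho\ge0$, and Lemma D.2(b) applies.

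The next three lemmas concern this fixed point and the defect $N$ of (6). They are proved after the main argument.

**Lemma A.1 (Transition step).** $N(L)\le\rho^3\rho^*N(W)$.

**Lemma A.2 (Emission step).** *Let $z=\tanh^2\eta$ and $\mathcal D=\mathbb E\frac{(1-m)m}{1-zm^2}$. Then $N(L)$ and $N(W)$ are finite, and*
$$\lambda^{-1}N(W)-\lambda N(L)\le\frac{\sinh\eta}{\cosh^2\eta}\,\mathcal D .$$
*If $2\lambda^2<1$, then also*
$$1-p\le\frac{\lambda}{1-2\lambda^2}. \tag{8}$$

**Lemma A.3.** $\lambda^2\rho^3\le1$.

Together, these give
$$
0\le(1-\rho^*)\lambda^{-1}N(W)\le\frac{\sinh\eta}{\cosh^2\eta}\,\mathcal D. \tag{9}
$$

**The case $\eta>0$ is impossible.** Let $y=(1-\operatorname{sech}\eta)/2$, so that $z=4y(1-y)$. The identity
$$y(1-zm^2)-z(1-m)m=y\big(1-2(1-y)m\big)^2$$
shows that
$$\mathcal D=p-q+\mathbb E\Big[m^2\,\frac{z(1-m)m}{1-zm^2}\Big]\le q\Big(y-\frac\eta a\Big).$$
By (9) we have $\mathcal D\ge0$. Therefore
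$$\frac{\eta}{\eta+v}\le y=\frac{\tanh^2(\eta/2)}{1+\tanh^2(\eta/2)}<\frac{\eta^2}{4+\eta^2},$$
which means $\eta v>4$. Since $p=q/r\le1/r$, and $1+u^2\le e^u$ for $u\ge0$,
$$1-p\ge\frac\eta{\eta+v}>\frac4{4+v^2}\ge e^{-v/2}.$$
On the other hand, $e^{-v}\le1/v<\eta/4$, so
$$2\lambda^2=2e^{-2\eta-v}<\eta e^{-\eta}\le1-e^{-\eta}.$$
Now (8) gives $1-p<\lambda e^\eta=e^{-v/2}$, a contradiction.

**The case $\eta<0$ is impossible.** Put $\kappa=-\eta$ and $P=\mathbb E[(1-m)m\,\mathbf 1_{m>0}]$. The negative part of $(1-m)m$ has mean $P-(p-q)$. Hence
$$\mathcal D\ge P-\frac{P-(p-q)}{1-z}=\frac{p-q-zP}{1-z}.$$
By (9) we have $\mathcal D\le0$, so $\kappa q/a\le zP$. Since $z\le\min\{\kappa,\kappa^2\}$ and $a<v$,
$$q\le vP\min\{1,\kappa\}. \tag{10}$$

Clearly $P\le1/4$. The density of $\Lambda$ is at most $(2\pi v)^{-1/2}$, and $\int_0^\infty(1-\tanh u)\tanh u\,du=1-\log2$. Therefore
$$P\le\frac1{8\sqrt v},\qquad1-q=\mathbb E\operatorname{sech}^2\Lambda\le\frac2{\sqrt{2\pi v}}\le\frac{4}{5\sqrt v}.$$

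Lemma D.2(a) and (10) give $v(1-q)^2\le q\le v/4$, so $q\ge1/2$. Next, (10) gives $q\le\sqrt v/8$, so $v\ge16$. It follows that $q\ge4/5$ and $r\ge\sqrt q>5/6$, and hence $\lambda\le e^{-v/3}$. A last use of (10) gives $\kappa\ge6/\sqrt v$. By (7) and (8),
$$6v^{-3/2}\le\kappa/v=1-r\le1-p\le2e^{-v/3}.$$
This is false for $v\ge16$, where $v^{3/2}e^{-v/3}<1$.

**Conclusion.** We have $\eta=0$, so $r=1$ and $\theta=\theta^*$. By (9), $N(W)=0$, that is, $\mu_{2k+1}=\mu_{2k+2}$ for every $k$. Then
$$0=H=(\rho^*-\rho)\sum_k\rho^{2k}\mu_{2k+2}^2,$$
and $\rho=\rho^*$. ∎

### A.1 Proof of Lemma A.1

Since $\tanh L\overset d=\xi\rho\tanh W$,
$$N(L)=\sum_k\rho^{4k+2}(\rho^*\mu_{2k+1}-\rho\mu_{2k+2})^2\le\rho^2\sum_k\rho^{2k}(\rho^*\mu_{2k+1}-\rho\mu_{2k+2})^2 .$$
For all real $A,B$,
$$(\rho^*A-\rho B)^2=\rho\rho^*(A-B)^2+(\rho^*-\rho)(\rho^*A^2-\rho B^2).$$
So the last sum equals
$$\rho\rho^*\sum_k\rho^{2k}(\mu_{2k+1}-\mu_{2k+2})^2+(\rho^*-\rho)H.$$
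As $H=0$, this is at most $\rho\rho^*N(W)$. ∎

### A.2 Proof of Lemma A.2

Let $\nu(du)=du/(2\cosh(\pi u/2))$. This probability measure satisfies $\int e^{iut}\nu(du)=\operatorname{sech}t$. For a variable $V$ with $\mathbb Ee^{-V}<\infty$, put $\varphi_V(u)=\mathbb Ee^{(iu-1)V}$.

Let $V'$ be an independent copy of $V$, and write $x=\tanh V$ and $x'=\tanh V'$. Summing a geometric series gives
$$
N(V)=\mathbb E\frac{(1-x)(1-x')xx'}{1-x^2x'^2}=\frac12\,\mathbb E\Big[e^{-V-V'}\big(\operatorname{sech}(V-V')-\operatorname{sech}(V+V')\big)\Big].
$$
Fubini's theorem applies because the terms of the series have a common sign and their sum is bounded in absolute value by $e^{-V-V'}$. Using also $1-\tanh t=e^{-t}\operatorname{sech}t$, we obtain
$$
N(V)=\int(\operatorname{Im}\varphi_V)^2d\nu,\qquad1-\mathbb E\tanh V=\int\operatorname{Re}\varphi_V\,d\nu. \tag{11}
$$

Put $\lambda_u=\lambda e^{-vu^2/2}\le\lambda$. Then $\varphi_W=\lambda_ue^{iu\eta}\varphi_L$ and $\varphi_\Lambda=\lambda_ue^{iu\eta}\varphi_L^2$. Apply the identity $\sin^2(\psi+t)-\sin^2\psi=\sin t\,\sin(2\psi+t)$ with $\psi=\arg\varphi_L$ and $t=u\eta$. This gives
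$$\lambda_u^{-1}(\operatorname{Im}\varphi_W)^2-\lambda_u(\operatorname{Im}\varphi_L)^2=\sin(u\eta)\operatorname{Im}\varphi_\Lambda .$$
Replacing $\lambda_u$ by $\lambda$ can only decrease the left side. The right side integrates to
$$\frac12\,\mathbb E\Big[e^{-\Lambda}\big(\operatorname{sech}(\Lambda-\eta)-\operatorname{sech}(\Lambda+\eta)\big)\Big]=\frac{\sinh\eta}{\cosh^2\eta}\,\mathcal D ,$$
where we used $\cosh(\Lambda-\eta)\cosh(\Lambda+\eta)=\cosh^2\Lambda\,\cosh^2\eta\,(1-zm^2)$. This proves the first claim.

For (8), let $I=\int|\varphi_L|^2d\nu$. By (11), Lemma A.1 and Lemma D.2(b),
$$I=2N(L)+1-\mathbb E\tanh(L+L')\le2N(W)+1\le2\lambda^2I+1 .$$
Finally, $1-p\le\int|\varphi_\Lambda|\,d\nu\le\lambda I$. ∎

### A.3 Proof of Lemma A.3

Suppose $\lambda^2\rho^3>1$. Since $\lambda^2=e^{(1-2r)v}$, we have $r<1/2$ and $\rho^2>e^{-\gamma v}$, where $\gamma=\frac23(1-2r)>0$.

Let $B$ be an independent Brownian motion, and put
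$$x_t=\tanh(L+rt+B_t),\qquad\beta(t)=\mathbb Ex_t^2.$$
Then $x_v\overset d=\tanh W$, so $\beta(0)=\rho^2\beta(v)\ge e^{-\gamma v}\beta(v)$. We derive incompatible bounds on $\beta(v/2)$.

**Lower bound.** We have $\mathbb Ex_t\ge0$ by Lemma D.2(b), and $3x^2-2rx\ge-r^2/3$ for all $x$. Itô's formula therefore gives
$$\beta'(t)=\mathbb E\big[(1-x_t^2)(1+2rx_t-3x_t^2)\big]\ge1-K\beta(t),\qquad K=4+r^2/3 .$$
Thus $g(t)=1/K-\beta(t)$ satisfies $g(t)\le e^{-Kt}g(0)$. The relation between $\beta(0)$ and $\beta(v)$ gives
$$g(0)\le(1-e^{-\gamma v})/K+e^{-(K+\gamma)v}g(0).$$
Solving for $g(0)$, and using the convexity of $\sinh$ on $[0,\infty)$,
$$g(v/2)\le\frac{\sinh(\gamma v/2)}{K\sinh((K+\gamma)v/2)}\le\frac\gamma{K(K+\gamma)} .$$
Since $K+\gamma=\frac{14}3-\frac{4r}3+\frac{r^2}3\le\frac{14}3$, we conclude that
$$\beta:=\beta(v/2)\ge\frac1{K+\gamma}\ge\frac3{14}.$$

**Upper bound.** Let $x,x'$ be independent copies of $x_{v/2}$. We may realize $m$ as $(x+x')/(1+xx')$. Then
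$$2\beta\le\mathbb E(x+x')^2\le4q\le4r^2<1.$$
Moreover, pointwise,
$$
(x+x')^2-2x^2x'^2\le\sup_{t\in\mathbb R}\big\{m^2(1+t)^2-2t^2\big\}=\frac{2m^2}{2-m^2}\le m^2+m^4\le\frac13+\frac{10}3\Big(m^2-\frac m2\Big).
$$
The last inequality is equivalent to $(1-m)(1-4m+3m^2+3m^3)\ge0$. The cubic factor is nonnegative on $[-1,1]$, as the following forms of it show:

- on $[-1,0]$, it equals $1-4m+3m^2(1+m)$;
- on $[0,\frac13]$, it equals $(1-m)(1-3m)+3m^3$;
- on $[\frac13,1]$, it equals $(1-2m)^2+m^2(3m-1)$.

Taking expectations and using $q=rp\le p/2$ yields $2\beta(1-\beta)\le1/3$. But $\beta\in[\frac3{14},\frac12]$ gives $2\beta(1-\beta)\ge\frac{33}{98}>\frac13$. ∎

## Appendix B. Proof of Theorem 3.2

Assume $\rho^*\ge0$. The following barrier keeps the fitted chain away from $|\rho|=1$.

**Lemma B.1.** *For every $R\ge s+1$ there is a function $\mathcal V$ on $\{w\in\Omega:\|\theta\|\le R\}$ such that $\mathcal V(M(w))\ge\mathcal V(w)$. It tends to $-\infty$ uniformly as $|\rho|\to1$, and it is bounded and Lipschitz on each $\mathcal K(R,\bar\rho)$. All these bounds are free of $d$.*

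Suppose $\alpha_0>0$. The case $\alpha_0<0$ is symmetric. By Lemma B.1, the orbit stays in some $\mathcal K(R,\bar\rho)$. By (3) and Lemma D.2(a), $\alpha_{t+1}\ge(1-q)\alpha_t>0$.

By (5), $\|w_{t+1}-w_t\|\to0$. So the set of limit points is connected and consists of fixed points. Theorem 3.1 leaves two possibilities: $w_t\to w^*$ or $\theta_t\to0$.

The $\alpha$-component of $M$ vanishes at $\alpha=0$. Near $\theta=0$, its derivative in $\alpha$ is at least $1+c$, by Lemma D.2(c). If $\theta_t\to0$, we would therefore have $\alpha_{t+1}\ge(1+c)\alpha_t>0$ for all large $t$, a contradiction. Hence $w_t\to w^*$, and the rate is geometric by Lemma D.2(d).

If $\alpha_0=0$, then $\theta_{t+1}=(1-q)\theta_t$ with $q\ge\min\{1/2,\|\theta_t\|^2/4\}$, so $\theta_t\to0$.

Finally, ascent gives $\ell(w)\le\ell(w^*)$ whenever $\alpha\neq0$, and hence everywhere by continuity. The points $(0,\rho)$ have $\ell=0$ and are not local maxima. Thus $\ell(w^*)>0$, and Theorem 3.1 identifies the maximizers. ∎

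### B.1 Proof of Lemma B.1

By symmetry take $\alpha\ge0$. Primes denote the coordinates of $M(w)$.

First let $\rho\ge1/2$, and put $\Sigma=\sum_{k\ge0}\rho^{2k}\mu_{2k+2}^2$. Two applications of Cauchy–Schwarz give
$$\sum_{k\ge1}\rho^{2k}\mu_{2k+1}^2\le\rho\sum_{k\ge1}(\rho^{k-1}\mu_{2k})(\rho^k\mu_{2k+2})\le\rho\Sigma .$$
Hence $H\le\mu_1^2-(1-\rho^*)\mu_2^2/2$.

The functions $u-f(u)$ and $u-\tanh u$ are odd and nondecreasing. So Lemma D.2(b) gives $\mathbb EW=a+\rho^*\mathbb Ef(W)\le a+\rho^*\mathbb EW$, and
$$0\le\mu_1\le\mathbb EW\le\frac a{1-\rho^*}.$$
Also $q\le4\mu_2$, because $|m|\le|\tanh W|+|\tanh L'|$. Therefore
$$\frac{1-\rho'}{1-\rho}=1-(1+\rho)H\ge1-C\alpha^2+cq^2. \tag{12}$$

Lemma D.2(b) also gives $\mathbb E\tanh(\Lambda-a)\ge0$. Thus
$$p\ge\int_0^a\mathbb E\operatorname{sech}^2(\Lambda-u)\,du\ge ae^{-2a}(1-q),$$
and by (3),
$$\alpha'\ge(1-q)(1+s^2e^{-2a})\,\alpha. \tag{13}$$

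Choose $q_0>0$ so that (13) gives $\alpha'\ge(1+c)\alpha$ whenever $\|\theta\|\le1$ and $q\le q_0$. In this case, one step changes $\log(1-\rho)+\alpha$ by at least $\log(1-C\alpha^2)+c\alpha$. If instead $q>q_0$, the change is at least $\log(1+cq_0^2-C\alpha^2)-\alpha$. Both quantities are nonnegative once $\|\theta\|\le b_0$, for a small constant $b_0$.

Next, $F=\ell+\|\theta\|^2/2$ is nonnegative by Jensen's inequality. It is convex in $\theta$, with gradient $M^\theta$. Hence
$$\|\theta'\|\le\sup_{\|\vartheta\|\le R+1}F(\vartheta,\rho).$$
By Lemma D.3, there is $\rho_1\in[1/2,1)$ such that $\|\theta'\|\le b_0/2$ whenever $\rho\ge\rho_1$. Define
$$V(w)=\log(1-\rho)+|\alpha|-K(\|\theta\|-b_0/2)_+,\qquad K=\frac{2(R-\log c_*)}{b_0}.$$

There are three cases.

- If $\rho\ge\rho_1$ and $\|\theta\|\le b_0$, we have just shown that $V(M(w))\ge V(w)$.
- If $\rho\ge\rho_1$ and $\|\theta\|>b_0$, Proposition 2.1 gives $V(M(w))\ge\log(1-\rho)+\log c_*\ge V(w)$.
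- If $\rho<\rho_1$, then $V(M(w))\ge V_0:=\log(c_*(1-\rho_1))-KR$.

For the other boundary, $\rho\le0$ implies $H\ge0$ and so $\rho'\ge\rho$. If $\rho>0$, then $\log(1+\rho')\ge\log c_*\ge V_0$. Thus
$$\mathcal V(w)=\min\{V(w),\ \log(1+\rho),\ V_0\}$$
has the required properties. ∎

## Appendix C. Proof of Theorem 3.3

We use the notation of Appendix D, and truncate the posterior to windows as in Yang et al. (2017).

The standard bound on Gaussian matrices gives $\|X\|_{\rm op}\le(s+2)\sqrt n$ with probability at least $1-e^{-n/8}$ when $d\le n/4$. On this event $\|\Phi_i\|\le C\sqrt n$ for all $i$. By Lemma D.1, the first two derivatives of $M_n$ are then bounded by $Cn^{3/2}$ on $\mathcal K(R,\bar\rho)$.

Fix $w$ and unit vectors $u,u'\in\mathbb R^{d+1}$. By (15), $u^\top\Gamma_nu'=\frac1n\sum_iA_i$, where
$$A_i=\sum_j\operatorname{Cov}_w(u^\top\Phi_i,u'^\top\Phi_j).$$
Let $l=\lceil C\log n\rceil$. Define $\tilde A_i$ by keeping only the terms with $|j-i|\le l$, and computing the covariances in the chain restricted to the sites within distance $2l$ of $i$. Lemma D.1 gives $|A_i-\tilde A_i|\le1/n$ on the event above, and also $\mathbb E|A_i-\tilde A_i|\le1/n$.

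The same lemma gives
$$|\tilde A_i|\le C(1+|u_\theta^\top Y_i|)\sum_j\bar\rho^{|i-j|}(1+|u_\theta'^\top Y_j|),$$
where $u_\theta$ denotes the first $d$ coordinates of $u$. So $\tilde A_i$ has sub-exponential norm at most $C$.

Because the pairs $(\xi_i,Y_i)$ are i.i.d., the variables $\tilde A_i$ split into at most $4l+2$ classes, each consisting of independent variables. Apply Hölder's inequality across the classes to the moment generating function. Bernstein's argument then gives
$$\mathbb P\Big(\Big|\frac1n\sum_i(\tilde A_i-\mathbb E\tilde A_i)\Big|>t\Big)\le2e^{-cnt^2/l},\qquad0<t\le1 .$$
The same bound holds for the truncations of $u^\top\langle\Phi_i\rangle_w$.

Take $t=c\omega$ and a union bound over $1/4$-nets for $u,u'$ and an $n^{-3}$-net of $\mathcal K(R,\bar\rho)$. There are at most $e^{Cd\log n}$ triples, so the total failure probability is at most $\delta$. The errors from truncation, from the net in $w$, and from (16) are all $\mathcal O(1/n)$. This is negligible because the assumption on $n$ implies $\omega\ge Cn^{-1/2}$. ∎

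## Appendix D. Useful Lemmas

Put $Y_i=S_iX_i$ and $\tau_i=S_i\sigma_i$, the gauge transformation of Nishimori (1981). The pairs $(\xi_i,Y_i)$ are i.i.d., with $Y_i\sim\mathcal N(\theta^*,I_d)$ independent of $\xi_i$. With $J=\operatorname{artanh}\rho$, the posterior of $\tau$ is proportional to
$$\exp\Big(\sum_i(\theta,J)^\top\Phi_i\Big),\qquad\Phi_i=(\tau_iY_i,\ \xi_i\tau_{i-1}\tau_i). \tag{14}$$
Consequently
$$M_n=\frac1n\sum_i\langle\Phi_i\rangle_w,\qquad DM_n=\Gamma_nG,\qquad\Gamma_n=\frac1n\sum_{i,j}\operatorname{Cov}_w(\Phi_i,\Phi_j)\succeq0. \tag{15}$$
The second derivative of $M_n$ in $(\theta,J)$ is the corresponding sum of third cumulants. We may assume $\bar\rho\ge1/2$.

**Lemma D.1 (Forgetting).** *Let $|\rho|\le\bar\rho$. For any data, the following hold under (14) for functions bounded by $1$.*

*(a) The covariance or third cumulant of functions of pairs $(\tau_{i-1},\tau_i)$ is at most $C\bar\rho^{\,g}$ in absolute value, where $g$ is the largest gap between their ordered indices.*

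*(b) The mean of a function of the spins in an interval changes by at most $C\bar\rho^{\,l}$ if the chain is cut or extended at distance at least $l$ from that interval.*

*Proof.* The posterior is a Markov chain in either direction. Given the preceding spin, a spin has mean $\tanh(t\pm J)$ for some $t$. Since
$$\tfrac12|\tanh(t+J)-\tanh(t-J)|\le|\rho|,$$
each step contracts total variation by the factor $\bar\rho$. For (a), write the cumulant as a covariance across the largest gap. For (b), altering one side changes the law of the spin at the cut, but not the conditional law of the retained spins given that spin. Apply this to each side in turn. ∎

**Lemma D.2 (Properties of the population update).**

*(a) For fixed $v$ and $\rho$, the quantity $p$ is odd in $a$ and nonnegative for $a\ge0$, while $q$ and $H$ are even in $a$. Also $q\ge v(1-q)^2$, and hence $q\ge\min\{1/2,v/4\}$.*

*(b) Let $a,\rho,\rho^*\ge0$. Let $V$ be a sum of independent copies of $L$ and independent Gaussians with nonnegative means. Then $\mathbb EU(V)\ge0$ for every odd nondecreasing $U$ of at most linear growth.*

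*(c) We have $M(0,\rho)=(0,\rho)$ and*
$$DM(0,\rho)=\operatorname{diag}\Big(I_d+\frac{1+\rho\rho^*}{1-\rho\rho^*}\,\theta^*\theta^{*\top},\ 1\Big).$$

*(d) We have $M(w^*)=w^*$ and $\|G^{1/2}DM(w^*)G^{-1/2}\|_{\rm op}\le1-c$, where $G=G(\rho^*)$.*

**Lemma D.3 (Nearly deterministic fitted chains).** *Fix $R$ and a tolerance $\varepsilon>0$. There is $\bar\rho<1$ such that $F=\lim_n\mathbb EF_n\le\varepsilon$ whenever $\|\theta\|\le R$ and $|\rho|\ge\bar\rho$. If $n\ge C(d+\log(1/\delta))$, then with probability at least $1-\delta$ the same bound holds for $F_n$, uniformly over this set and including $|\rho|=1$.*

### D.1 Proof of Proposition 2.1

By (15) and Lemma D.1(a), the first two derivatives of $\mathbb EM_n$ are bounded by $C$ for $|\rho|\le\bar\rho$. Only moments of one-dimensional projections of the $Y_i$ enter, so the bounds are free of $d$.

Extend the i.i.d. sequence $(\xi_i,Y_i)$ to $\mathbb Z$. By Lemma D.1, the $i$-th terms of $\mathbb EM_n$ and $\mathbb E\Gamma_n$ differ from their values in the infinite chain by an amount exponentially small in $\min\{i,n-i\}$. Hence $M$ exists and has a bounded Lipschitz Jacobian, and
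$$\|\mathbb EM_n-M\|+\|\mathbb E\,DM_n-DM\|_{\rm op}\le C/n. \tag{16}$$
Direct differentiation gives $\nabla\ell_n=G(M_n-w)$, and $\ell_n(0,\rho)=0$. So $\ell$ exists and satisfies the first part of (5).

Summing out the spins on either side of site $0$ produces fields $L$ and $L'$. They are independent of each other and of $h=\theta^\top Y_0$. Thus $\langle\tau_0\rangle_w=m$, and Gaussian integration by parts gives
$$M^\theta=\mathbb E[Y_0m]=p\theta^*+(1-q)\theta.$$
Also $\|\mathbb E[Y_0m]\|\le s+1$, since $|m|\le1$.

Likewise, let $x,x'$ be independent copies of $\tanh W$, and put $\zeta=\xi xx'$. Summing out both sides of an edge gives
$$M^\rho=\mathbb E\frac{\rho+\zeta}{1+\rho\zeta}=\rho+(1-\rho^2)\,\mathbb E\frac\zeta{1+\rho\zeta}.$$
Expanding the last fraction in powers of $\rho\zeta$ gives (4). Moreover,
$$1\pm M^\rho=(1\pm\rho)\,\mathbb E\frac{1\pm\zeta}{1+\rho\zeta}\ge(1\pm\rho)\,\mathbb P(\pm\zeta\ge0)\ge c_*(1\pm\rho).$$

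Finally, Jensen's inequality gives $\ell_n(w')-\ell_n(w)\ge Q_n(w'|w)-Q_n(w|w)$. Take expectations, let $n\to\infty$, and set $w'=M(w)$. The right side becomes $\frac12\|M^\theta-\theta\|^2$ plus the Kullback–Leibler divergence between signs with means $M^\rho$ and $\rho$. Pinsker's inequality completes (5). ∎

### D.2 Proof of Lemma D.2

(a) Replacing $a$ by $-a$ replaces $(L,L',h)$ by its negative in law, which gives the parities. In a finite chain with i.i.d. fields $\mathcal N(a,v)$, the odd function $a\mapsto\frac1n\sum_i\mathbb E\langle\tau_i\rangle$ has derivative $\frac1n\mathbb E\operatorname{Var}(\sum_i\tau_i)\ge0$. Its limit is $p$, so $p\ge0$ for $a\ge0$.

Writing $h=a+\sqrt v\,g$, we have $\mathbb E[gm]=\sqrt v(1-q)$. Cauchy–Schwarz gives $q\ge v(1-q)^2$.

(b) Consider the class of variables $V$ that stochastically dominate $-V$. It contains $0$ and all Gaussians with nonnegative mean. It is closed under independent sums, odd nondecreasing maps, multiplication by an independent sign of nonnegative mean, and weak limits. So it contains $L$ and the stated sums. For these, $\mathbb EU(V)\ge\mathbb EU(-V)=-\mathbb EU(V)$.

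(c) At $\theta=0$, the posterior equals the prior, so $M(0,\rho)=(0,\rho)$. The covariance of $\tau_0$ and $\tau_j$ is the product of $\rho\xi_i$ over the edges between them. Hence the $\theta$-block of $\Gamma=\lim_n\mathbb E\Gamma_n$ is
$$I_d+\theta^*\theta^{*\top}\sum_{j\in\mathbb Z}(\rho\rho^*)^{|j|}.$$
The mixed block vanishes by the symmetry $\tau\mapsto-\tau$, and the last entry is $1-\rho^2$. Now use $DM=\Gamma G$.

(d) The tower property gives $\mathbb EM_n(w^*)=w^*$. The Fisher information per observation converges to $\mathcal I=-\nabla^2\ell(w^*)=G-G\Gamma G$. Therefore
$$G^{1/2}DM(w^*)G^{-1/2}=G^{1/2}\Gamma G^{1/2}=I-G^{-1/2}\mathcal IG^{-1/2},$$
which is the missing-information formula of Dempster et al. (1977). This matrix is positive semidefinite, so it suffices to show $\mathcal I\succeq cI$.

Fix a direction $u=(u_\theta,u_\rho)$, and a unit vector $\mathbf e'$ with $u_\theta=\|u_\theta\|\mathbf e'$. Consider the statistics
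$$\sum_{i=1}^n(\mathbf e^\top X_i)(\mathbf e'^\top X_i),\qquad\sum_{i=2}^n(\mathbf e^\top X_{i-1})(\mathbf e^\top X_i).$$
Written in terms of $(\xi_i,Y_i)$, both are sums of $1$-dependent terms, so their variances are at most $Cn$. The derivatives of their means in the direction $u$ are
$$ns\|u_\theta\|\big(1+(\mathbf e^\top\mathbf e')^2\big)\qquad\text{and}\qquad(n-1)\big(s^2u_\rho+2\rho^*s\,\mathbf e^\top u_\theta\big).$$
At least one of these has absolute value at least $cn\|u\|$. The Cramér–Rao inequality gives $u^\top\mathcal Iu\ge c\|u\|^2$. ∎

### D.3 Proof of Lemma D.3

By Remark 1, it suffices to treat $\rho$ near $1$ for arbitrary $\rho^*$. Let $\phi=(1-\rho)/2$ and $y_i=\theta^\top X_i$. Let $k(\sigma)$ be the number of sign changes of $\sigma$. Then
$$\pi_\rho(\sigma)\le\tfrac12\phi^{k(\sigma)},\qquad\sum_\sigma\tfrac12\phi^{k(\sigma)/2}=(1+\sqrt\phi)^n.$$

Split $\{1,\dots,n\}$ into consecutive blocks $B$ of length $l$, the last possibly shorter. The sequence $\sigma$ is constant on all but at most $k(\sigma)$ blocks, so
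$$\sum_i\sigma_iy_i\le\sum_B\Big|\sum_{i\in B}y_i\Big|+\sqrt{k(\sigma)\,l}\,\|y\| .$$
Maximizing $\sqrt{kl}\,\|y\|-\frac k2\log(1/\phi)$ over $k$ gives
$$F_n\le\sqrt\phi+\frac1n\sum_B\Big|\sum_{i\in B}y_i\Big|+\frac{l\,\|y\|^2}{2n\log(1/\phi)} .$$
In expectation, the middle term is at most $C/\sqrt l$ and $\|y\|^2$ is at most $Cn$, with $C$ free of $l$.

The same two bounds hold uniformly over $\|\theta\|\le R$ with probability $1-\delta$, once $n\ge C_l(d+\log(1/\delta))$. To see this, use three facts.

- The variables $|\sum_{i\in B}S_i|$ are independent, bounded by $l$, and have means at most $C\sqrt l$. Hoeffding's inequality bounds their sum by $Cn/\sqrt l$.
- The standard Gaussian matrix with rows $|B|^{-1/2}\sum_{i\in B}Z_i^\top$ has norm at most $2\sqrt{\lceil n/l\rceil}$. By Cauchy–Schwarz, the noise also contributes at most $Cn/\sqrt l$.
- We have $\|X\|_{\rm op}\le(s+2)\sqrt n$.

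In both settings the resulting bound is $\sqrt\phi+C/\sqrt l+Cl/\log(1/\phi)$. Choose $l$ large and then $\phi$ small. The case $\rho=1$ follows by continuity of $F_n$. ∎
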